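# Exact Limits of Mixture Structure on Multi-Source Data for Probabilistic Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to forecast from $S$ data sources is to let each source produce a predictive distribution and a softmax logit, and to output the resulting mixture. We determine how much of the information in conditionally independent sources this structure can use when its modules are arbitrary functions. For sources with bounded likelihood ratios, it is consistent if and only if a single reweighted source can simulate the target. For Gaussian sources we find a phase transition and the exact rate. Let $k$ be the ratio of source noise variance to target noise variance, and $\tau^2$ the signal-to-noise ratio of a source. The best excess log-loss has the Bayes order $1/S$ for $k<1$, and is $S^{-\alpha+o(1)}$ with $\alpha=1/(k+(k-1)^2\tau^2)$ for $k\ge1$. For a noiseless target in $\mathbb R^d$, the best mixture extracts $\frac{d+1}{4}\log\log S+O(1)$ nats out of the $\frac d2\log S+O(1)$ available. Consequently, an accurate point prediction and a reliable uncertainty score can be incompatible, however the model is trained.

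## 1 Introduction

Forecasts often draw on many sources, such as monitoring sites that observe the same pollutant field. Guo [1] proposed a neural mixture for this setting. Each source has its own encoder, prediction module and logit, and the sources interact only through the softmax. That work observed imbalanced training and proposed phased learning, in which the sources are fitted separately before being fitted jointly. It also suggested the mixture variance as an indicator of prediction error.

The stated aim of phased learning is to realize the capacity of the mixture. In this paper, we ask what that capacity is: how close can the best such model come to the Bayes forecast as sources are added?

**Challenges.** Bayes' rule multiplies independent evidence, whereas a mixture averages. This does not settle the question. Jointly trained experts need not be calibrated, and adaptive weights can amplify rare observations. We will see that they can produce a correct forecast much sharper than any single source supports. A lower bound must therefore cover source-specific, discontinuous and arbitrarily imbalanced gates, from uniform averaging to winner-take-all selection.

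**Contributions.** Our results are the following.

(1) For bounded likelihood ratios, we characterize when the mixture is consistent. When it is not, we give an error floor that holds for every number of sources (Theorem 4.1).

(2) For Gaussian sources, we determine the exact exponent of the best excess log-loss (Theorem 4.5). This is our main result. Its threshold extends to linear Gaussian time series windows (Corollary 4.6).

(3) For noiseless targets, we determine the information captured by the best mixture, up to an additive constant, in every dimension (Theorem 4.8).

(4) We show that above the threshold both adaptive weights and the joint phase of training are necessary for consistency. We also show that the separable softmax causes the remaining loss, and that the uncertainty score obeys an accuracy–reliability trade-off (Section 5).

## 2 Related work

**Probabilistic Forecast Combination.** Ranjan and Gneiting [2, 3] showed that fixed-weight linear pools of distinct calibrated forecasts are miscalibrated. Hinton [4] motivated products of experts by the inability of mixtures to sharpen their components, and [5] compared the two structures on multi-source data. For multimodal autoencoders with fixed mixture weights, [6] proved an irreducible gap in the variational objective. These are the closest limitations we know. They fix the weights or the components, whereas we optimize over both, which changes the answer.

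**Mixture Models.** Mixtures of experts [7] whose gate sees the whole input approximate broad classes of conditional densities [8]. Recent work gives oracle inequalities [9] and global convergence guarantees [10]. We study the approximation error that remains when each logit sees only one source.

**Information Aggregation.** Theorem 4.1 uses a variant of the comparison of experiments of Blackwell [11] and Le Cam [12] in which an observation may be rejected. Such postselection, and the role of likelihood cross-ratios in it, are studied in [13]. A winner-take-all gate resembles a common-value auction, where extreme signals are known to drive information aggregation [14, 15] and rates for equilibrium prices have been derived [16]. Our bounds cover all hard and soft gates and concern the whole predictive distribution. The partition used for Lemma 4.7 adapts Dudley's device for approximating convex bodies [17].

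## 3 Problem and Model

### 3.1 Problem Statement

We fix a forecast time and omit its index. A latent state $\theta$ has prior $\pi$. Given $\theta$, the source windows $X_1,\dots,X_S$ and the target $Y$ are independent, with $X_s\sim P_\theta$ and $Y\sim p_\theta$. We write $\mathbb E_\theta$ and $\mathbb P_\theta$ for conditioning on $\theta$. Distributions of the target have densities with respect to Lebesgue or counting measure.

The *risk* of a forecast $\hat p=\hat p(\cdot\mid X_{1:S})$ is $\mathbb E\,\mathrm{KL}(p_\theta\|\hat p)$. It equals the expected negative log-likelihood minus that of an oracle who knows $\theta$.

### 3.2 Model Structure

In [1], the representation of each source is a deterministic function of that source's window. Absorbing it into the other modules gives

$$
\hat p(y\mid X_{1:S})=\frac1W\sum_{s=1}^S w_s(X_s)\,q_s(y\mid X_s),\qquad W=\sum_{s=1}^S w_s(X_s). \tag{1}
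$$

The *prediction module*, or expert, $q_s$ is any conditional density. The *weight module*, or gate, consists of any measurable functions $w_s>0$, the exponentials of the logits. The point prediction $\hat y$ and the uncertainty score $\hat u$ of [1] are the mean and variance of $\hat p$.

Throughout, "mixture" means a model of the form (1). Define

$$
D_S=\inf \mathbb E\,\mathrm{KL}(p_\theta\|\hat p),\qquad V_S=\inf\mathbb E\,\mathrm{TV}(p_\theta,\hat p),
$$

with the infima over all mixtures. The modules may depend on $S$ and on the true distribution. Lower bounds on $D_S$ and $V_S$ therefore hold for every network, sample size and training method.

We write $\phi$ for the standard normal density and $\Phi$ for its distribution function. Positive constants $c,C$ may change between lines and never depend on $S$ or on the mixture.

## 4 Capacity of the Mixture Structure

All proofs are in the appendix.

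### 4.1 Sources with Bounded Evidence

Suppose we observe one source $X$, accept it with probability $w(X)\in(0,1]$, and on acceptance draw from $q(\cdot\mid X)$. The law of the output and the best achievable simulation error are

$$
K_\theta=\frac{\mathbb E_\theta[w(X)q(\cdot\mid X)]}{\mathbb E_\theta\, w(X)},\qquad 
\delta=\inf_{w,q}\mathbb E\,\mathrm{TV}(p_\theta,K_\theta).
$$

**Theorem 4.1.** *Suppose $P_\theta\le\Gamma P_{\theta'}$ for all $\theta,\theta'$. Then*

$$
V_S\ge\frac{\delta^2}{2\Gamma}\quad\text{for every }S,\qquad\text{and}\qquad \limsup_{S\to\infty}V_S\le\delta .
$$

*In particular, $V_S\to0$ if and only if $\delta=0$.*

For instance, let $\theta$ be a fair bit. Each source flips it with probability $\epsilon_x\in(0,\frac12)$, and the target flips it with probability $\epsilon_y\le\frac12$. Here $\Gamma=(1-\epsilon_x)/\epsilon_x$.

If $\epsilon_y\ge\epsilon_x$, adding noise to one source gives $\delta=0$. If $\epsilon_y<\epsilon_x$, the inequality $K_0(0)K_1(1)\le\Gamma^2K_0(1)K_1(0)$ forces $\min_\theta K_\theta(\theta)\le1-\epsilon_x$, so $\delta\ge(\epsilon_x-\epsilon_y)/2$. The mixture then stays bounded away from the correct forecast, although a majority vote recovers $\theta$ with exponentially small error.

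### 4.2 Exact Rate for Gaussian Sources

Gaussian sources have unbounded likelihood ratios. In units of the source noise, consider

$$
\theta\sim\mathcal N(0,\tau^2),\qquad X_s\mid\theta\sim\mathcal N(\theta,1),\qquad Y\mid\theta\sim\mathcal N(\theta,1/k), \tag{2}
$$

with $\tau,k>0$. The Bayes forecast has risk $\frac12\log\big(1+k/(S+\tau^{-2})\big)=\Theta(1/S)$. For $k\ge1$, put

$$
\alpha(k,\tau)=\frac1{k+(k-1)^2\tau^2}.
$$

Given $\kappa>k$, let all sources use a quadratic logit and a Gaussian expert:

$$
w(x)=\exp\Big(\frac{(1-1/\kappa)x^2}{2}\Big),\qquad q(\cdot\mid x)=\mathcal N\Big(\frac x\kappa,\ \frac1k-\frac1\kappa\Big). \tag{3}
$$

**Lemma 4.2.** *If $k<1$, the mixture (3) with $\kappa=1$ has risk $O(1/S)$. If $k\ge1$ and $\beta<\alpha(k,\tau)$, it has risk $O(S^{-\beta})$ for every $\kappa>k$ sufficiently close to $k$.*

For $\kappa>1$, this gate favors outlying sources and the experts shrink them back. The construction is a form of importance sampling, and it is limited by the supply of outliers.

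Two lemmas show that no other gate has a better exponent. The first says that accuracy at two nearby states forces the softmax denominator to be almost deterministic.

**Lemma 4.3.** *Let $P=\bigotimes_sP_s$ and $P'=\bigotimes_sP'_s$, where $\Gamma^{-1}\le dP_s'/dP_s\le\Gamma$. Let $w_s>0$ and $m_s\in[0,1]$ be functions of coordinate $s$, and put $W=\sum_sw_s$ and $\hat m=\sum_sw_sm_s/W$. Suppose that, for some $\mu\ne\mu'$,*

$$
\mathbb E_P(\hat m-\mu)^2\le\eta,\qquad \mathbb E_{P'}(\hat m-\mu')^2\le\eta .
$$

*Then there is a number $\bar W>0$ such that*

$$
\mathbb E_P\min\{1,|W/\bar W-1|\}\le C_\Gamma\sqrt\eta\,/\,|\mu-\mu'| .
$$

The second restricts how an almost deterministic sum can vary with the state. We allow each source *private randomness* $U_s$, where the $U_s$ are independent of each other and of all other variables.

**Lemma 4.4.** *In model (2), let $G=\sum_sg_s(X_s,U_s)$ with $g_s\ge0$. Let $R\ge1$ and $h=1/R$, and let $\rho$ be at most a sufficiently small absolute constant. Suppose that $2S\,\Phi(h-R)\le\rho$ and that, for positive numbers $v_{-1},v_0,v_1$,*

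$$
\mathbb P_{\theta+ih}\big(|G/v_i-1|>\rho\big)\le\rho,\qquad i=-1,0,1 .
$$

*Then, with an absolute constant $C$,*

$$
\log v_1-2\log v_0+\log v_{-1}\ge-h^2-C\sqrt\rho, \tag{4}
$$

$$
|\log v_{\pm1}-\log v_0|\le hR+h^2/2+C\sqrt\rho. \tag{5}
$$

**Theorem 4.5.** *In model (2), as $S\to\infty$,*

$$
D_S=\begin{cases}\Theta(1/S),&k<1,\\[2pt] S^{-\alpha(k,\tau)+o(1)},&k\ge1.\end{cases}
$$

*The same holds when the modules may use private randomness.*

The lower bound works as follows. Reproducing a target of precision $k$ forces $\log W$, as a function of $\theta$, to have curvature at least $k-1$. Its slope at state $\pm a$ therefore reaches $(k-1)a$ on at least one side. Predicting an outcome a further distance $b$ away then requires sources that deviate from the state by $(k-1)a+kb$. Among $S$ sources, deviations much beyond $\sqrt{2\log S}$ do not occur. The exponent comes from the most probable pair $(a,b)$ that exhausts this supply.

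The loss can be large. For $\tau=1$, matching the Bayes forecast from $n$ sources takes $n^{3+o(1)}$ sources when $k=2$, and $n^{13+o(1)}$ sources when $k=4$.

For time series, let $\Theta\sim\mathcal N(0,T)$ be a window of a latent process. Each source observes $X_s\sim\mathcal N(\Theta,N)$, and $Y\sim\mathcal N(\mathbf b^\top\Theta,\sigma^2)$, with $\mathbf b\neq0$ and $\sigma>0$. The positive definite matrices $T$ and $N$ allow arbitrary serial correlation. Put

$$
k=\frac{\mathbf b^\top N\mathbf b}{\sigma^2},\qquad 
\tau_+^2=\frac{\mathbf b^\top T\mathbf b}{\mathbf b^\top N\mathbf b},\qquad 
\tau_-^2=\frac{\mathbf b^\top N\mathbf b}{\mathbf b^\top NT^{-1}N\mathbf b}.
$$

**Corollary 4.6.** *In this model, $D_S=\Theta(1/S)$ for $k<1$. For $k\ge1$,*

$$
S^{-\alpha(k,\tau_-)-o(1)}\le D_S\le S^{-\alpha(k,\tau_+)+o(1)} .
$$

*Hence the mixture attains the Bayes exponent $1$ if and only if $k\le1$. The two exponents agree when $N^{1/2}\mathbf b$ is an eigenvector of $N^{-1/2}TN^{-1/2}$.*

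### 4.3 Noiseless Targets

The exponent tends to zero as $k\to\infty$. We study this endpoint in any fixed dimension:

$$
\theta\sim\mathcal N(0,\tau^2I_d),\qquad X_s\mid\theta\sim\mathcal N(\theta,I_d),\qquad Y=\theta. \tag{6}
$$

**Lemma 4.7.** *In model (6), every mixture with $S\ge2$ satisfies*

$$
\mathbb E\,\hat p(\theta\mid X_{1:S})\le C_{d,\tau}(\log S)^{(d+1)/4}.
$$

**Theorem 4.8.** *In model (6), as $S\to\infty$,*

$$
\sup_{\text{mixtures}}\ \mathbb E\log\frac{\hat p(\theta\mid X_{1:S})}{\pi(\theta)}=\frac{d+1}{4}\log\log S+O(1).
$$

The Bayes forecast gains $\frac d2\log(1+\tau^2S)$. For a scalar target, $S$ sources in a mixture are thus worth only $\Theta(\log S)$ sources combined by Bayes' rule.

The supremum is attained, up to a constant, by selecting the source of largest norm. With $r=\sqrt{2\log S}$, this source locates $\theta$ to within about $1/r$ radially and $1/\sqrt r$ in each of the other $d-1$ directions.

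## 5 Implications

**Comparison of Model Structures and Training Methods.** The first, or impartial, phase of [1] fits each expert by its own likelihood. Its population optimum is $q_s=p(y\mid x_s)$. The second, or collective, phase updates all modules together.

**Proposition 5.1.** *Consider model (2) with $k>1$.*

*(a) If the weights do not depend on the inputs, the risk is at least a positive constant, for all experts and all $S$.*

*(b) If the experts are frozen at $p(y\mid x_s)$, the risk is at least a positive constant, for all gates and all $S$.*

*(c) If each logit may also depend on the average $\bar X$ of the sources, risk $O(1/S)$ is achievable.*

Since $D_S\to0$, parts (a) and (b) justify two design choices of [1]: the adaptive weights, and the updating of the experts in the collective phase. Part (c) locates the remaining loss in the weight module. Sharing one pooled statistic among the logits removes it.

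**Uncertainty Scores and Errors.** Lemma 4.7 also limits how sharp a forecast can be.

**Corollary 5.2.** *Let $S\ge2$. With constants depending only on $\tau$:*

*(a) In model (6) with $d=1$, every mixture satisfies $\ \mathbb E(\hat y-Y)^2+\mathbb E\,\hat u\ge c/\log S$.*

*(b) In model (2), $D_S\ge\frac12\log(k/\log S)-C$ for all $k$.*

In model (6), equal weights and experts centered at $X_s$ give mean squared error $1/S$. By (a), any mixture that accurate has an uncertainty score that overstates its error, on average, by a factor of order at least $S/\log S$. Conversely, if the average score is within a constant factor of the error, the error is at least $c/\log S$.

By (b), keeping the risk bounded as $k$ grows takes exponentially many sources in $k$. The Bayes forecast needs only $O(k)$.

## 6 Conclusion

This paper determines how well a mixture with source-wise experts and logits can combine independent evidence. In the Gaussian model, it attains the Bayes exponent exactly when the target is at least as noisy as one source. Beyond that point it pays an explicit polynomial price, which becomes exponential for noiseless targets. No training method avoids this price, but a small change to the gate does.

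The results assume conditionally independent, identically distributed sources. They describe the best model and do not guarantee that gradient descent finds it. For general serial correlation, the threshold is exact but the exponent above it is only bracketed.

## References

[1] T. Guo. Learning mixture structure on multi-source time series for probabilistic forecasting. arXiv:2302.11078, 2023.

[2] R. Ranjan and T. Gneiting. Combining probability forecasts. *J. R. Stat. Soc. B*, 2010.

[3] T. Gneiting and R. Ranjan. Combining predictive distributions. *Electron. J. Stat.*, 2013.

[4] G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.

[5] R. Kurle, S. Günnemann and P. van der Smagt. Multi-source neural variational inference. *AAAI*, 2019.

[6] I. Daunhawer, T. Sutter, K. Chin-Cheong, E. Palumbo and J. Vogt. On the limitations of multimodal VAEs. *ICLR*, 2022.

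[7] R. Jacobs, M. Jordan, S. Nowlan and G. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 1991.

[8] A. Norets. Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.*, 2010.

[9] S. He, B. Yang, J. Hu, Z. Gao and Y. Yang. Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501, 2026.

[10] A. Candocia, A. Varma and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

[11] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.

[12] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 1964.

[13] B. Regula, L. Lami and M. Wilde. Postselected quantum hypothesis testing. arXiv:2209.10550, 2022.

[14] R. Wilson. A bidding model of perfect competition. *Rev. Econ. Stud.*, 1977.

[15] P. Milgrom. A convergence theorem for competitive bidding with differential information. *Econometrica*, 1979.

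[16] H. Hong and M. Shum. Rates of information aggregation in common value auctions. *J. Econ. Theory*, 2004.

[17] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[19] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

## Appendix A: Standard Facts

**(F1)** For probability densities $p,q$ and a set $A$, we have $\mathrm{TV}(p,q)^2\le\frac12\mathrm{KL}(p\|q)$ and

$$
\big(\sqrt{p(A)}-\sqrt{q(A)}\big)^2\le\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q).
$$

**(F2)** Let $\bar Z$ be the average of $S$ independent copies of a centered variable $Z$. For $1\le m\le2$, $\mathbb E|\bar Z|^m\le2S^{1-m}\mathbb E|Z|^m$ [18]. For $m\ge2$, $\mathbb E|\bar Z|^m\le C_mS^{-m/2}\mathbb E|Z|^m$ (Marcinkiewicz–Zygmund; see [19]).

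**(F3)** If $F$ is the distribution function of a 1-Lipschitz function of a standard Gaussian vector, then $\Phi^{-1}(F(t+u))\ge\Phi^{-1}(F(t))+u$ for $u\ge0$. This is Gaussian isoperimetry [19].

**(F4)** The maximum of $S\ge2$ independent standard normal variables has variance at most $C/\log S$ [20].

## Appendix B: Proofs

### Proof of Theorem 4.1

*Upper bound.* Give every source the same pair $(w,q)$ and fix $\theta$. For almost every $y$, the average $S^{-1}\sum_sw(X_s)q(y\mid X_s)$ converges in mean to $\mathbb E_\theta[wq(y\mid X)]$. Its mean absolute error is at most twice this limit, which is integrable in $y$. So the convergence holds in $L^1(dy)$, in probability.

Also $W/S\to\mathbb E_\theta w>0$. Hence $\mathbb E\,\mathrm{TV}(\hat p,K_\theta)\to0$ by bounded convergence. Taking the infimum over $(w,q)$ gives $\limsup V_S\le\delta$.

*Lower bound.* Fix a mixture, and put $\varepsilon_\theta=\mathbb E_\theta\mathrm{TV}(p_\theta,\hat p)$ and $\varepsilon=\mathbb E\varepsilon_\theta$. For $t>0$, define

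$$
B_s=1-e^{-tw_s},\qquad A_s=(1-e^{-tW})\frac{w_s}W,\qquad \Lambda_\theta(t)=\sum_s\mathbb E_\theta B_s .
$$

Concavity of $1-e^{-z}$ gives $A_s\le B_s$. Bonferroni's inequality gives

$$
\sum_s(B_s-A_s)=\sum_sB_s-1+\prod_s(1-B_s)\le\sum_{s<s'}B_sB_{s'},
$$

and by independence the right side has conditional expectation at most $\Lambda_\theta^2/2$.

The single-source pair $w(x)=S^{-1}\sum_sB_s(x)$ and $q(\cdot\mid x)=\sum_sB_s(x)q_s(\cdot\mid x)/\sum_sB_s(x)$ has $K_\theta=\mathbb E_\theta\sum_sB_sq_s/\Lambda_\theta$. Take expectations in the identity

$$
\sum_sB_s(q_s-p_\theta)=(1-e^{-tW})(\hat p-p_\theta)+\sum_s(B_s-A_s)(q_s-p_\theta).
$$

This yields $\mathrm{TV}(K_\theta,p_\theta)\le\varepsilon_\theta/\Lambda_\theta+\Lambda_\theta/2$.

The function $\lambda(t)=\inf_\theta\Lambda_\theta(t)$ is concave, so it is continuous on $(0,\infty)$. It tends to $0$ as $t\to0$. It tends to $S$ as $t\to\infty$, because $\mathbb E_\theta e^{-tw_s}\le\Gamma\,\mathbb E_{\theta_0}e^{-tw_s}\to0$ for any fixed $\theta_0$. Since $\lambda\le\Lambda_\theta\le\Gamma\lambda$, we obtain

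$$
\delta\le\varepsilon/\lambda+\Gamma\lambda/2
$$

for every $\lambda\in(0,1)$, and by continuity for $\lambda=1$. If $\delta>0$, take $\lambda=\delta/\Gamma$ to get $\varepsilon\ge\delta^2/(2\Gamma)$. ∎

### Proof of Lemma 4.2

The density proportional to $w(x)\phi(x-\theta)$ is $g_\theta=\mathcal N(\kappa\theta,\kappa)$. Under the joint density $g_\theta(x)q(y\mid x)$, the marginal of $y$ is $\mathcal N(\theta,1/k)=p_\theta$. The conditional density $g_\theta(x\mid y)$ is Gaussian with variance $\kappa-k$. Put

$$
\ell(x)=\frac{g_\theta(x\mid Y)}{\phi(x-\theta)},\qquad \bar\ell=\frac1S\sum_s\ell(X_s),\qquad \bar w=\frac1S\sum_s\frac{g_\theta(X_s)}{\phi(X_s-\theta)} .
$$

Then $\hat p(Y)/p_\theta(Y)=\bar\ell/\bar w$. Given $(\theta,Y)$, both averages have i.i.d. terms of mean one. Jensen's inequality gives $\mathbb E\log\bar w\le0$, so the risk is at most $\mathbb E[\bar\ell-1-\log\bar\ell]$.

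For $z\ge\frac12$ and $\lambda\in[0,1]$, we have $z-1-\log z\le|z-1|^{1+\lambda}$. When $\bar\ell<\frac12$, we use instead

$$
\bar\ell-1-\log\bar\ell\le-\log\bar\ell\le \frac1S\sum_s|\log\ell(X_s)|.
$$

The variable $\log\ell(X_s)$ is a quadratic polynomial in Gaussian variables, so all its moments are finite. By Hölder's inequality, for every $p>1$,

$$
\text{risk}\le\mathbb E|\bar\ell-1|^{1+\lambda}+C_p\,\mathbb P(\bar\ell<\tfrac12)^{1-1/p}. \tag{7}
$$

*Case $k\ge1$.* We have $\ell(x)\le(\kappa-k)^{-1/2}e^{(x-\theta)^2/2}$. A change of measure gives $\mathbb E\,\ell(X_1)^{1+\lambda}=\tilde{\mathbb E}\,\ell(x)^\lambda$, where under $\tilde{\mathbb E}$ we draw $x$ from $g_\theta(\cdot\mid Y)$. Under this law, $x\mid\theta\sim g_\theta$, so

$$
x-\theta\sim\mathcal N\big(0,\ \kappa+(\kappa-1)^2\tau^2\big).
$$

The moment is therefore finite for $0<\lambda<\alpha(\kappa,\tau)$. Apply (F2) conditionally on $(\theta,Y)$, and then Markov's inequality. The right side of (7) is $O(S^{-\lambda(1-1/p)})$. Choosing $\kappa$ near $k$, $\lambda$ near $\alpha(\kappa,\tau)$ and $p$ large proves the claim.

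*Case $k<1$, $\kappa=1$.* The variables $u=X_1-\theta$ and $v=\sqrt k(Y-\theta)$ are independent standard normals, and

$$
\log\ell(X_1)=\text{const}+\frac{2\sqrt k\,uv-k(u^2+v^2)}{2(1-k)}\le\text{const}+\frac{\sqrt k}{1+\sqrt k}\cdot\frac{u^2+v^2}2 .
$$

So $\mathbb E\ell^m<\infty$ for some $m>2$, and (F2) gives $\mathbb P(\bar\ell<\frac12)=O(S^{-m/2})$. With $\lambda=1$ and $p$ large, (7) is $O(1/S)$. ∎

### Proof of Lemma 4.3

Let $M(t)=\mathbb E_Pe^{-tW}$ and $\widetilde M(t)=\mathbb E_{P'}e^{-tW}$. Choose $t_0$ with $M(t_0)=1/e$. Let $P^t$ and $P'^t$ be the measures obtained by reweighting $P$ and $P'$ by $e^{-tW}$ and normalizing. Both are product measures, and for $t>0$ all moments of $W$ under them are finite.

*Comparing the two measures.* Fix $t\in(0,t_0]$, and put $a_s=\mathbb E_{P_s}e^{-tw_s}$ and $a'_s=\mathbb E_{P'_s}e^{-tw_s}$. Then $a_s'\ge a_s/\Gamma\ge1/(e\Gamma)$ and $1-a_s'\le\Gamma(1-a_s)$. Hence

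$$
-\log a_s'\le\frac{1-a_s'}{a_s'}\le e\Gamma^2(-\log a_s),
$$

and summing over $s$ gives $\widetilde M(t)\ge e^{-e\Gamma^2}$.

The marginals also satisfy $P_s^t\le\Gamma^2P_s'^t$. Variances add under product measures, so every sum $F$ of single-coordinate functions satisfies

$$
\mathrm{Var}_{P^t}F\le\Gamma^2\,\mathrm{Var}_{P'^t}F. \tag{8}
$$

*Using accuracy.* Let $Z=\sum_sw_s(m_s-\mu)$ and $Z'=\sum_sw_s(m_s-\mu')$. Since $W^{-2}=\int_0^\infty te^{-tW}dt$,

$$
\eta\ge\mathbb E_P\frac{Z^2}{W^2}=\int_0^\infty tM(t)\,\mathbb E_{P^t}Z^2\,dt\ge\frac1e\int_0^{t_0}t\,\mathrm{Var}_{P^t}Z\,dt .
$$

The same argument under $P'$, followed by (8), gives $\int_0^{t_0}t\,\mathrm{Var}_{P^t}Z'\,dt\le C_\Gamma\eta$. As $Z-Z'=(\mu'-\mu)W$,

$$
\int_0^{t_0}t\,\mathrm{Var}_{P^t}W\,dt\le\frac{C_\Gamma\,\eta}{(\mu-\mu')^2}. \tag{9}
$$

*Concentration.* Put $L=-\log M$. Its derivatives are $\dot L(t)=\mathbb E_{P^t}W$ and $\ddot L(t)=-\mathrm{Var}_{P^t}W$. By concavity, $0\le t\dot L(t)\le L(t)\to0$ as $t\to0$. So the left side of (9) equals

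$$
L(t_0)-t_0\dot L(t_0)=\mathrm{KL}(P^{t_0}\|P).
$$

The density of $P^{t_0}$ with respect to $P$ is $e^{1-t_0W}$. Thus (F1) gives $\mathbb E_P|e^{1-t_0W}-1|\le C_\Gamma\sqrt\eta/|\mu-\mu'|$. Finally, $|e^z-1|\ge\frac12\min\{1,|z|\}$ for all real $z$. Take $\bar W=1/t_0$. ∎

### Proof of Lemma 4.4

Rescale so that $\max_iv_i=1$. Define

$$
\bar g_s=g_s\mathbf 1\{g_s\le2,\ |X_s-\theta|\le R\},\qquad \bar G=\sum_s\bar g_s,\qquad m_i=\mathbb E_{\theta+ih}\bar G .
$$

Under $\theta+ih$, with probability at least $1-2\rho\ge\frac12$, we have $\bar G=G$ and $|G-v_i|\le\rho$. Here we use that $G\le2$ implies $g_s\le2$ for all $s$.

By independence, $\mathrm{Var}\,\bar G\le2m_i$. If $m_i>2$, Chebyshev's inequality gives $\frac12\le2m_i/(m_i-2)^2$. So in all cases $m_i<8$ and $\mathbb E\bar G^2\le80$. Cauchy–Schwarz on the exceptional event now gives

$$
|m_i-v_i|\le C\sqrt\rho. \tag{10}
$$

We can write $m_i=\int_{-R}^Rf(z)\phi(z-ih)\,dz$, where $f\ge0$ does not depend on $i$. The identity $\phi(z)^2=e^{h^2}\phi(z-h)\phi(z+h)$ and Cauchy–Schwarz give

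$$
m_0^2\le e^{h^2}m_1m_{-1}.
$$

Comparing the densities on $[-R,R]$ gives $|\log(m_{\pm1}/m_0)|\le hR+h^2/2\le\frac32$.

By (10), the largest $m_i$ is at least $\frac12$, so all three are at least $e^{-3}/2$. Hence $\log m_i=\log v_i+O(\sqrt\rho)$, which proves (4) and (5). ∎

### Proof of Theorem 4.5

Lemma 4.2 gives the upper bounds. For $k\le1$, the Bayes risk gives the lower bound.

Let $k>1$ and $\alpha=\alpha(k,\tau)$. Suppose that, for some $\beta>\alpha$ and infinitely many $S$, a mixture with private randomness has risk at most $S^{-\beta}$. We work along these $S$. Fix $\beta'\in(\alpha,\beta)$ and $\gamma>0$ with $(1+\gamma)^2<\beta'/\alpha$. Put

$$
r=\sqrt{2\log S},\quad R=(1+\gamma)r,\quad h=1/R,\quad b=r\sqrt{\alpha\beta'},\quad a=(k-1)\tau^2b .
$$

These choices give

$$
\frac{a^2}{2\tau^2}+\frac{kb^2}2=\beta'\log S,\qquad (k-1)a+kb=r\sqrt{\beta'/\alpha}. \tag{11}
$$

Call a quantity *negligible* if it is $O(S^{-\zeta})$ for some $\zeta>0$, uniformly over the indices and intervals below. The tail $2S\Phi(h-R)=O(S^{-2\gamma})$ is negligible. Write $G\simeq v$ at $\theta$ if $\mathbb P_\theta(|G/v-1|>\rho)\le\rho$ for a negligible $\rho$.

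*Step 1: a grid of states with small error.* Let $e(\theta)=\mathbb E_\theta\mathrm{KL}(p_\theta\|\hat p)$ and $J=\lceil a/h\rceil$. Since $ah=O(1)$, the prior density is at least $ce^{-a^2/(2\tau^2)}$ on $|\theta|\le a+4h$. So the integral of $e$ over this interval is at most $CS^{-\beta}e^{a^2/(2\tau^2)}$.

Average $\sum_{|j|\le J+2}e(\theta_0+jh)$ over $\theta_0\in[0,h]$. By (11), some grid $\theta_j=\theta_0+jh$ satisfies

$$
e(\theta_j)\le CR\,S^{\beta'-\beta}e^{-kb^2/2},\qquad |j|\le J+2. \tag{12}
$$

*Step 2: the denominator concentrates.* Fix $|j|\le J+1$. Condition both $\mathbb P_{\theta_j}$ and $\mathbb P_{\theta_{j+1}}$ on the event that $|X_s-\theta_j|\le R$ for all $s$. Its complement has negligible probability under both laws. The conditioned laws are products whose coordinate likelihood ratios lie in $[1/10,10]$ for large $S$.

Apply Lemma 4.3, taking $m_s$ to be the mass that expert $s$ assigns to $(\theta_j,\infty)$. Here $\mu=\frac12$ and $\mu'=\Phi(h\sqrt k)$, so $\mu'-\mu\ge ch$. By (F1) and (12), $\eta$ is negligible. Removing the conditioning, we obtain numbers $\bar W_j>0$ with $W\simeq\bar W_j$ at $\theta_j$.

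*Step 3: the numerators concentrate.* Let $A$ be an interval of length $h$ inside $[\theta_j-b-2h,\ \theta_j+b+2h]$. Since $bh=O(1)$, we have $p_{\theta_j}(A)\ge che^{-kb^2/2}$. By (F1) and (12),

$$
\mathbb E_{\theta_j}\Big(\sqrt{\hat p(A)/p_{\theta_j}(A)}-1\Big)^2\le CR^2S^{\beta'-\beta},
$$

which is negligible. Together with Markov's inequality and Step 2, this gives

$$
G_A:=\sum_sw_sq_s(A)=W\hat p(A)\simeq\bar W_j\,p_{\theta_j}(A)\quad\text{at }\theta_j. \tag{13}
$$

The sum $G_A$ has the form required by Lemma 4.4. For $\psi_A(\theta)=\log p_\theta(A)$, differentiation gives

$$
\psi_A'(\theta)=k\big(\mathbb E_\theta[Y\mid Y\in A]-\theta\big),\qquad 
\psi_A''(\theta)=-k+k^2\mathrm{Var}_\theta(Y\mid Y\in A)\le-k+k^2h^2. \tag{14}
$$

*Step 4: the slope must grow.* Put $u_j=(\log\bar W_{j+1}-\log\bar W_j)/h$. For $|j|\le J$, take $A=[\theta_j,\theta_j+h]$. Then (13) holds at $\theta_{j-1},\theta_j,\theta_{j+1}$. Square roots of negligible quantities are $o(h^2)$, so (4) and (14) give

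$$
u_j-u_{j-1}\ge(k-1-o(1))h
$$

uniformly in $j$. Summing over $|j|\le J$,

$$
u_J-u_{-J-1}\ge2(k-1-o(1))a. \tag{15}
$$

*Step 5: the slope is bounded.* Take $A=[\theta_J+b,\theta_J+b+h]$. Then (13) holds at $\theta_{J-1},\theta_J,\theta_{J+1}$, and $\psi_A'=kb+O(h)$ on $[\theta_J,\theta_{J+1}]$. Dividing (5) by $h$ gives

$$
u_J+kb\le R+o(1).
$$

Likewise, $A=[\theta_{-J}-b-h,\theta_{-J}-b]$ gives $-u_{-J-1}+kb\le R+o(1)$.

Adding these two bounds and using (15), we get $(k-1)a+kb\le(1+\gamma+o(1))r$. This contradicts (11) and the choice of $\gamma$. ∎

### Proof of Corollary 4.6

Let $\nu^2=\mathbf b^\top N\mathbf b$. Multiply the state and the sources by $N^{-1/2}$, and rotate so that $N^{1/2}\mathbf b/\nu$ becomes the first basis vector. Call the new state $\tilde\Theta$. The source noise is now standard, and $Y/\nu\sim\mathcal N(\tilde\Theta_1,1/k)$.

The variance of $\tilde\Theta_1$ is $\tau_+^2$. Its conditional variance given the other coordinates is the reciprocal of the first diagonal entry of the precision matrix, which is $\tau_-^2$. The two agree under the eigenvector condition.

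For the upper bounds, use only the first coordinate of each source and apply Theorem 4.5.

For the lower bounds, condition on the other coordinates of $\tilde\Theta$. The other coordinates of the sources then act as private randomness. After a translation, the conditional problem is model (2) with $\tau=\tau_-$. Theorem 4.5 bounds the infimum over all mixtures with private randomness, so its bound holds uniformly in the conditioning value. ∎

### Proof of Lemma 4.7

Let $R=2\sqrt{\log S}$ and $\Lambda_\theta(t)=\sum_s\mathbb E_\theta(1-e^{-tw_s})$. Define the measure

$$
\mu(d\theta,dx,dt)=\sum_s\phi(x-\theta)\,w_s(x)e^{-tw_s(x)}q_s(\theta\mid x)\,d\theta\,dx\,dt .
$$

We have $1/W=\int_0^\infty e^{-tW}dt$ and $\prod_{j\ne s}\mathbb E_\theta e^{-tw_j}\le e^{1-\Lambda_\theta(t)}$. By independence,

$$
\mathbb E\,\hat p(\theta\mid X_{1:S})\le e\int\pi(\theta)e^{-\Lambda_\theta(t)}\,d\mu. \tag{16}
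$$

Each $q_s$ integrates to one, so for all $\theta'$ and $t'$,

$$
\Lambda_{\theta'}(t')=\int\mathbf 1\{t\le t'\}\frac{\phi(x-\theta')}{\phi(x-\theta)}\,d\mu. \tag{17}
$$

*Distant pairs.* The region $|x-\theta|>R$ contributes to (16) at most

$$
CSe^{-R^2/4}\int\sup_\theta\big[\pi(\theta)e^{-|x-\theta|^2/4}\big]dx\le C .
$$

*A partition of the remaining pairs.* For $0<|x-\theta|\le R$, let $n=(x-\theta)/|x-\theta|$. Let $z$ be the point of $R^{-1/2}\mathbb Z^d$ nearest to $\theta+n$, with ties broken in a fixed way, and let $j=\lfloor R|\theta-z|^2\rfloor$. Group the pairs $(\theta,x)$ into cells according to $(z,j)$.

The rounding error $\xi=\theta+n-z$ satisfies $|\xi|^2\le d/(4R)$. Hence $|\theta-z|=1+O(R^{-1/2})$, and each $z$ has $O(\sqrt R)$ nonempty cells.

Let $(\theta,x)$ and $(\theta',x')$ lie in the same cell, and put $\Delta=\theta'-\theta$. Then $|\Delta|\le C$, and

$$
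2\langle z-\theta,\Delta\rangle=|\Delta|^2+|\theta-z|^2-|\theta'-z|^2\ge|\Delta|^2-1/R,
$$

$$
2\langle\xi,\Delta\rangle\ge-|\Delta|^2-|\xi|^2 .
$$

Adding these gives $\langle n,\Delta\rangle\ge-C/R$. Therefore

$$
\log\frac{\phi(x-\theta')}{\phi(x-\theta)}=|x-\theta|\langle n,\Delta\rangle-\frac{|\Delta|^2}2\ge-C. \tag{18}
$$

*Each cell contributes a bounded amount.* For a nonempty cell $\mathcal C$, let $F(t)=\mu(\mathcal C\times[0,t])$. By (17) and (18), $\Lambda_{\theta'}(t)\ge cF(t)$ for every $(\theta',x')\in\mathcal C$. In particular $F$ is finite, and it is absolutely continuous because $\mu$ has a density. Thus

$$
\int_{\mathcal C\times[0,\infty)}e^{-\Lambda_\theta(t)}\,d\mu\le\int e^{-cF}\,dF\le1/c .
$$

Summing over cells, the remaining part of (16) is at most

$$
C\sqrt R\sum_{z\in R^{-1/2}\mathbb Z^d}\ \sup_{|\theta-z|\le C}\pi(\theta)\le CR^{(d+1)/2}.
$$

This is of order $(\log S)^{(d+1)/4}$. ∎

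### Proof of Theorem 4.8

The upper bound follows from Lemma 4.7 and Jensen's inequality, since $-\mathbb E\log\pi(\theta)$ is a constant.

For the lower bound, let $X_*$ be the source of largest norm. Use $w(x)=e^{\beta|x|}$, and let $q(\cdot\mid x)$ be the average of $\pi$ and the posterior density of $\theta$ given $X_*=x$. Then $\hat p\ge\pi/2$, and $\hat p(\theta\mid X_{1:S})\to q(\theta\mid X_*)$ almost surely as $\beta\to\infty$. By Fatou's lemma, the supremum is at least $I(\theta;X_*)-\log2$, where $I$ denotes mutual information.

Write $\theta=a\omega$ and $X_*=\rho n$ with unit vectors $\omega,n$, and let $r=\sqrt{2\log S}$. By rotation invariance, the law of $\rho$ given $\theta$ depends only on $a$, and $n$ is uniform given $\rho$. Given $(\theta,\rho)$, the direction $n$ has density proportional to $e^{a\rho\langle\omega,n\rangle}$. The chain rule gives

$$
I(\theta;X_*)=I(a;\rho)+\mathbb E\,H(a\rho), \tag{19}
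$$

where $H(\kappa)$ is the divergence of the density proportional to $e^{\kappa\langle\omega,n\rangle}$ from the uniform law on the sphere. Let $A(\kappa)$ be the mean of $\langle\omega,n\rangle$ under this density. It is strictly increasing, with $A(0)=0$.

Since $\rho\ge\max_s\langle\omega,X_s-\theta\rangle$, we also have

$$
\mathbb P_\theta(\rho<r/2)\le\Phi(r/2)^S\le C/r^2. \tag{20}
$$

*Angular part.* For $\kappa\ge1$, Laplace's method on the sphere gives $\mathbb E_{\rm unif}\,e^{\kappa\langle\omega,n\rangle}\le Ce^\kappa\kappa^{-(d-1)/2}$ and $\kappa(1-A(\kappa))\le C$. Hence $H(\kappa)\ge\frac{d-1}2\log\max\{1,\kappa\}-C$ for all $\kappa\ge0$. Using (20) and $\mathbb E|\log a|<\infty$,

$$
\mathbb E\,H(a\rho)\ge\tfrac{d-1}2\log r-C .
$$

*Radial part.* Given $\theta$, let $F$ be the distribution function of $|X_1|$. By (F3), the map $F^{-1}\circ\Phi$ is increasing and 1-Lipschitz. It sends the maximum of $S$ standard normals to a variable with the law of $\rho$. So (F4) gives $\mathrm{Var}(\rho\mid a)\le C/r^2$.

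Let $m(a)=\mathbb E[\rho\mid a]$. Differentiating the maximum of the norms under the expectation gives

$$
m'(a)=\mathbb E[\langle\omega,n\rangle\mid a]=\mathbb E[A(a\rho)\mid a]\ge0 .
$$

By (20), $m'(a)\ge c$ for $a\ge1/r$ and large $S$. Let $\hat a\ge0$ minimize $|m(\hat a)-\rho|$. Then

$$
c\,(|\hat a-a|-1/r)\le|m(\hat a)-m(a)|\le2|\rho-m(a)|,
$$

so $\mathbb E(\hat a-a)^2\le C/r^2$. The Gaussian maximum entropy bound shows that the differential entropy of $a$ given $\rho$ is at most $C-\log r$. The entropy of $a$ is a finite constant, so $I(a;\rho)\ge\log r-C$.

Substituting both parts into (19) gives $I(\theta;X_*)\ge\frac{d+1}2\log r-C$, as required. ∎

### Proof of Proposition 5.1

(a) With constant weights, $\mathbb E_\theta\hat p$ is the image of $P_\theta$ under a Markov kernel that does not depend on $\theta$. Put $\varepsilon_\theta=\mathbb E_\theta\mathrm{TV}(p_\theta,\hat p)$. Data processing and the triangle inequality give

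$$
\varepsilon_\theta+\varepsilon_{\theta'}\ge\mathrm{TV}(p_\theta,p_{\theta'})-\mathrm{TV}(P_\theta,P_{\theta'}).
$$

For $k>1$, the right side is positive whenever $\theta\ne\theta'$. Average over independent $\theta,\theta'\sim\pi$ and apply (F1).

(b) Each expert is Gaussian with variance $v=1/k+\tau^2/(1+\tau^2)>1/k$. Let $f=\mathcal N(\theta,v)$. An expert $q$ with mean $\theta+\Delta$ satisfies

$$
\int p_\theta\,\frac qf=\exp\Big(\frac{\Delta^2}{2v}\Big(\frac1{kv}-1\Big)\Big)\le1 .
$$

The same bound holds for any convex combination $\hat p$ of such experts. By Jensen's inequality, $\mathrm{KL}(p_\theta\|\hat p)\ge\mathrm{KL}(p_\theta\|f)$, which is a positive constant.

(c) Use the experts $\mathcal N(z_s,1/k)$ with $z_s=(s-S/2)/\sqrt S$, and the logits $-\beta(z_s-\bar X)^2$. By convexity of the divergence, the risk is at most the expected gate-weighted average of $k(z_s-\theta)^2/2$. As $\beta\to\infty$, this tends to $\frac k2\mathbb E(z_*-\theta)^2$, where $z_*$ is the grid point nearest to $\bar X$. Both $\mathbb E(\bar X-\theta)^2$ and $\mathbb E(z_*-\bar X)^2$ are $O(1/S)$. ∎

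### Proof of Corollary 5.2

Convolving every expert with a fixed Gaussian gives another mixture, to which Lemma 4.7 applies.

(a) Let $v=\mathbb E[(\hat y-\theta)^2+\hat u]=\mathbb E\int(y-\theta)^2\hat p(y)\,dy$, which we may assume finite. Convolve the experts with $\mathcal N(0,v)$. By Jensen's inequality, the expected density of the new mixture at $\theta$ is at least $(2\pi ev)^{-1/2}$. Lemma 4.7 bounds it by $C\sqrt{\log S}$, so $v\ge c/\log S$.

(b) Convolving with $\mathcal N(0,1/k)$ shows that $\mathbb E\,\hat p(Y\mid X_{1:S})\le C\sqrt{\log S}$. By Jensen's inequality, the expected negative log-likelihood is at least $-\frac12\log\log S-C$. Subtracting the oracle's value $\frac12\log(2\pi e/k)$ gives the claim. ∎
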